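# The Exact Theory-to-Practice Gap for ReLU Networks and Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast functions in ReLU network approximation spaces can be recovered in $L^p$ from point samples. Grohs, Lanthaler and Trautner bounded the optimal rate from above and asked whether their bound is sharp. We find exactly when it is. For every depth constraint that admits four layers, we compute the optimal deterministic and randomized rates in all dimensions, for all $p$ and all parametric rates. For bounded depth there are three regimes, and the earlier bound is attained in only one of them. For unbounded depth the rate depends on how quickly the depth grows. Under a moment condition, we also obtain the exact rates for Deep Operator Networks and averaging neural operators.

## 1 Introduction

Neural networks are widely used as surrogates for functions and operators that are expensive to evaluate. Approximation theory supports this practice by showing that many targets admit accurate networks with few parameters. A learning algorithm, however, must find such a network from finitely many values of the target. The number of values it needs can be far larger than the number of parameters.

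**The Theory-to-Practice Gap.** Grohs and Voigtlaender [7] quantified this effect. They consider the class of functions on $[0,1]^d$ that can be uniformly approximated with error $n^{-\alpha}$ by ReLU networks with $n$ bounded weights and at most $\ell(n)$ layers. Let $\beta_*$ be the optimal rate of $L^p$-recovery on this class, in terms of the number of samples. Put $\ell^*=\sup_n\ell(n)$ and $k=\lfloor\ell^*/2\rfloor$. For $3\le\ell^*<\infty$ they proved

$$\beta_*=\frac{\alpha}{d(\alpha+k)}\quad(p=\infty),\qquad \frac1{2+2/\alpha}\le\beta_*\le\frac12+\frac{\alpha}{\alpha+k}\quad(p=2),$$

with refinements of the last inequality in [7, Theorem 7.1]. Grohs, Lanthaler and Trautner [6] then showed that, for all $p\in[1,\infty]$,

$$\beta_*\le\frac1p+\frac\alpha\Delta,\qquad \Delta:=d(\alpha+k).\tag{1.1}$$

They left open whether (1.1) is sharp or can be lowered towards $1/p$. To our knowledge, these remain the best bounds available.

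We prove that, for $4\le\ell^*<\infty$, the optimal rate equals

$$\beta_0:=\begin{cases}\alpha,&\alpha p\le1,\\[1mm] \dfrac1p+\dfrac{\alpha-1/p}{\Delta-1},&1\le\alpha p\le\Delta,\\[3mm] \dfrac1p+\dfrac\alpha\Delta,&\alpha p\ge\Delta.\end{cases}\tag{1.2}$$

For example, take $d=p=2$, $\alpha=1$ and $\ell^*=4$. The earlier bounds place $\beta_*$ in $[1/4,2/3]$, and (1.2) gives $\beta_*=3/5$.

Our hardness proof builds on the hat functions and weight amplification of [7], and on the random placement of a bump in [6]. For $d=1$ and $p=2$, the hardness half of (1.2) is due to [7]. The new construction in higher dimensions is a row of elongated bumps that share their transversal neurons.

Our recovery bound combines metric entropy with convex geometry. The closest work here is that of Bonito, Cohen, Dahmen, DeVore, Petrova and Siegel [4], who show that Lipschitz convex functions have sampling rate $\min\{2/d,\,1/d+1/p\}$. Lemma 2.12 below is a weak-type counterpart of their case $p=d$, and we do not claim its exponents as new. Its proof uses the reciprocity between the volumes of caps and dual caps, an idea of Arya, Arya, da Fonseca and Mount [1].

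**Operator Learning.** In [6], the bound $\beta_*\le1/p$ is derived for approximation spaces of Deep Operator Networks (DeepONets) and averaging neural operators. For a differently parametrized class of Fourier neural operators, Kovachki, Lanthaler and Mhaskar [9] obtained the $L^2$-rate $\frac12(1+8/\alpha)^{-1}$; see also the survey [5]. We find the exact rate for the spaces of [6].

Our contributions are as follows.

- For bounded depth, we establish (1.2) up to logarithmic factors in the error, and decide the sharpness of (1.1) in every case.
- For unbounded depth, we prove $\beta_*=\min\{1/p,\ \alpha/(1+\theta)\}$, where $\theta\in[0,1]$ is the growth exponent of the depth.
- In operator learning, we prove that this last formula holds for bounded and unbounded depth alike.

In finite dimension, one range covered by (1.1) remains in which we obtain only bounds: $\ell^*=3$, $\alpha<1$, $d\ge2$ and $\alpha p<\Delta$. Even there, we improve (1.1) strictly.

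### 1.1 Overview

Section 2 recalls the setting, then states and proves the finite-dimensional results, Theorems 2.1 and 2.2. Section 3 treats operator learning and leads to Theorem 3.3. Section 4 discusses what remains open. Technical network constructions are deferred to the appendices.

### 1.2 Notation

We write $K=[0,1]^d$ and $\sigma(t)=\max\{t,0\}$. The Lebesgue measure of a set $E$ is $|E|$. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on the fixed data of the problem, such as $d,p,\alpha,\ell$. They never depend on the network size, the number of samples or the target.

## 2 The exact gap in finite dimension

We use the framework of [6, 7].

### 2.1 ReLU neural networks

A network $\psi=((A_j,b_j))_{j=1}^L$ of depth $L$ computes the function $T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1$, where $T_jx=A_jx+b_j$. Its weights are the entries of all $A_j$ and $b_j$.

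Fix a non-decreasing function $\ell:\mathbb N\to\mathbb N\cup\{\infty\}$. Let $\Sigma_n$ be the set of functions $\mathbb R^d\to\mathbb R$ computed by networks of depth at most $\ell(n)$ with at most $n$ nonzero weights, all in $[-1,1]$. Define

$$\ell^*=\sup_n\ell(n),\qquad\bar\ell(n)=\min\{\ell(n),n\},\qquad\theta=\limsup_{n\to\infty}\frac{\log\bar\ell(n)}{\log n}\in[0,1].$$

### 2.2 Neural network approximation spaces

For $\alpha>0$ and $\Omega\in\{K,\mathbb R^d\}$, the unit ball of the approximation space is

$$U^{\alpha,\infty}_\ell(\Omega)=\Big\{f\in C(\Omega):\ \|f\|_{L^\infty(\Omega)}\le1,\ \inf_{\psi\in\Sigma_n}\|f-\psi\|_{L^\infty(\Omega)}\le n^{-\alpha}\ \text{ for all } n\Big\}.\tag{2.1}$$

Throughout this section, $U$ denotes either $U^{\alpha,\infty}_\ell(K)$ or its subset $U^{\alpha,\infty}_\ell(\mathbb R^d)|_K$. We will use the implication

$$g\in\Sigma_n,\quad\|g\|_{L^\infty(\mathbb R^d)}\le n^{-\alpha}\quad\Longrightarrow\quad g\in U^{\alpha,\infty}_\ell(\mathbb R^d).\tag{2.2}$$

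To see it, approximate $g$ by $0$ for sizes below $n$, and by itself otherwise.

### 2.3 Sample complexity

A deterministic method with $N$ samples is a map $A(f)=Q(f(x_1),\dots,f(x_N))$, with fixed points $x_j$ and an arbitrary map $Q:\mathbb R^N\to L^p$. Its error is $\sup_{f\in U}\|f-A(f)\|_{L^p}$.

A randomized method is a family $(A_\omega)$ of deterministic methods, jointly measurable in $(\omega,f)$, whose expected number of samples is at most $N$. Its error is $\sup_{f\in U}\mathbb E_\omega\|f-A_\omega(f)\|_{L^p}$.

The infimal errors are denoted by $e_N^{\rm det}$ and $e_N^{\rm ran}$. The optimal rates are

$$\beta_*^{\rm det}=\sup\{\beta\ge0:e_N^{\rm det}=O(N^{-\beta})\},\qquad\beta_*=\sup\{\beta\ge0:e_N^{\rm ran}=O(N^{-\beta})\}.$$

A statement about $e_N$ is asserted for both errors.

### 2.4 Theory-to-practice gap

**Theorem 2.1 (Bounded depth).** *Let $d\in\mathbb N$, $\alpha>0$, $p\in[1,\infty]$ and $3\le\ell^*<\infty$. Put $k=\lfloor\ell^*/2\rfloor$, $s=\alpha+k$ and $\Delta=ds$, and define $\beta_0$ by (1.2).*

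*(a) Suppose that $\ell^*\ge4$, or $\alpha\ge1$, or $\alpha p\ge\Delta$. Then there is $C>0$ such that, for $N\ge2$,*

$$N^{-\beta_0}\lesssim e_N\lesssim N^{-\beta_0}(\log N)^C.$$

*In particular, $\beta_*^{\rm det}=\beta_*=\beta_0$.*

*(b) In the remaining case, both rates are at most*

$$\beta_1:=\frac1p+\frac{\alpha-s/(2p)}{\Delta-s/2}<\frac1p+\frac\alpha\Delta.$$

*If $d=1$, both equal $\beta_1=2\alpha/(1+\alpha)$. If $d\ge2$, both are at least $\beta_0$.*

**Theorem 2.2 (Unbounded depth).** *Let $d\in\mathbb N$, $\alpha>0$, $p\in[1,\infty]$ and $\ell^*=\infty$. Then*

$$\beta_*^{\rm det}=\beta_*=\min\Big\{\frac1p,\ \frac\alpha{1+\theta}\Big\}.$$

Comparing these formulas with (1.1) answers the question of [6].

**Corollary 2.3.** *For $3\le\ell^*<\infty$, equality holds in (1.1) if and only if $p\ge d(1+k/\alpha)$. For $\ell^*=\infty$, it holds if and only if $\alpha p\ge1+\theta$.*

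**Remark 2.4.** For bounded depth and $d\ge2$, the bound (1.1) is never sharp in $L^2$. For $4\le\ell^*<\infty$, a gap $\beta_*<\alpha$ occurs exactly when $\alpha>1/p$, and in that case $\beta_*>1/p$.

### 2.5 Proof of Theorems 2.1 and 2.2

**Outline.** Let the depth be bounded, and consider two functions in $U$ with the same values at $N$ well-chosen points. We ask for the largest possible volume $\lambda_n$ of the set where they differ by a multiple of $n^{-\alpha}$. Up to logarithms, we show that $\lambda_n=0$ when $n^\Delta\ll N$, and that otherwise

$$\lambda_n\lesssim\min\Big\{1,\ \frac nN,\ \frac{n^\Delta}{N^2}\Big\}.$$

The second term comes from counting networks. The third comes from writing a network as a difference of two convex functions with controlled slopes. The three regimes in (1.2) correspond to $n\asymp N$, $n\asymp N^{1/(\Delta-1)}$ and $n\asymp N^{1/\Delta}$.

For the converse, we hide $m$ bumps between the sample points, each occupying a volume of order $1/N$. We arrange them along a line, so that the same neurons provide the steep transversal slopes of all of them. We also stretch them along this line, which reduces the slopes needed to switch them on and off individually.

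**Details: hardness.** Put $c_0=1/(8d\,(d+1)!)$.

**Definition 2.5.** A *$(T,m,n)$-family* consists of $T$ continuous functions $\varphi_i:\mathbb R^d\to[0,n^{-\alpha}]$, whose indices are partitioned into *rows* of size $m$, with the following properties.

1. The sets $Q_i=\{\varphi_i\ne0\}$ are pairwise disjoint, $|Q_i\cap K|\le1/T$, and $\int_K\varphi_i\ge c_0n^{-\alpha}/T$.
2. For every subset $I$ of a row, $g_I:=\sum_{i\in I}\varphi_i$ belongs to $\Sigma_n$.

By (2.2), each $g_I|_K$ belongs to $U$. We state the next lemma in a form that also covers Section 3. In the present section we take $\mathcal X=K$, $\mu=\mathrm{Unif}(K)$, $\mathcal E=\mathrm{id}$, $V=U$ and $c=\gamma=1$.

**Lemma 2.6 (Hidden bumps).** *Let $\mu$ be a Borel probability measure on a metric space $\mathcal X$. Let $\mathcal E:\mathcal X\to\mathbb R^d$ be continuous, with $\mathcal E_\#\mu\ge c\,\mathrm{Unif}(K)$ for some $c>0$. Suppose that, for some $\gamma>0$, the class $V\subset C(\mathcal X)$ contains $G_I:=\gamma\,g_I\circ\mathcal E$ for all the functions $g_I$ of a $(T,m,n)$-family. Then recovery of $V$ in $L^p(\mu)$ satisfies*

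$$e_N\ge\frac{c\,c_0\gamma}4\,n^{-\alpha}\Big(\frac mT\Big)^{1/p}\qquad\text{for }N\le T/2.$$

*Proof.* Let $\rho\le1$ be the density of $c\,\mathrm{Unif}(K)$ with respect to $\mathcal E_\#\mu$. The measure $\nu=(\rho\circ\mathcal E)\mu$ satisfies $\nu\le\mu$ and $\mathcal E_\#\nu=c\,\mathrm{Unif}(K)$. The sets $Z_i=\mathcal E^{-1}(Q_i)$ are disjoint, and $\nu(Z_i)\le1/T$. For each row $R$ and each $F\in L^p(\mu)$, Hölder's inequality gives

$$\|F\|_{L^p(\mu)}\ge(m/T)^{1/p-1}\sum_{i\in R}\int_{Z_i}|F|\,d\nu.\tag{2.3}$$

Let $A$ be a deterministic method with $N'$ points. Call $i$ *unobserved* if $Z_i$ contains none of them. Draw a row $R$ uniformly, and then a subset $I\subset R$ uniformly. At least $T-N'$ indices are unobserved, so $R$ contains at least $m(1-N'/T)$ of them on average.

If $i\in R$ is unobserved, then $G_{I\cup\{i\}}$ and $G_{I\setminus\{i\}}$ produce the same data. They differ by $\gamma\varphi_i\circ\mathcal E$, so the triangle inequality gives

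$$\mathbb E\Big[\int_{Z_i}|G_I-A(G_I)|\,d\nu\ \Big|\ R\Big]\ge\frac{c\,c_0\gamma\,n^{-\alpha}}{2T}.$$

Together with (2.3), this yields

$$\mathbb E\|G_I-A(G_I)\|_{L^p(\mu)}\ge\frac{c\,c_0\gamma}2\Big(1-\frac{N'}T\Big)n^{-\alpha}\Big(\frac mT\Big)^{1/p}.$$

This proves the deterministic bound. The right side is affine in $N'$, so integrating over $\omega$ proves the randomized bound. ∎

**Lemma 2.7 (Rows of elongated bumps).** *Let $k\in\mathbb N$ and $C_1=6d+2k+12$. Let $q,m,J,M\in\mathbb N$ satisfy*

$$\ell(C_1q)\ge\max\{3,2k\},\qquad m\le q,\qquad m^2J\le q^{\alpha+k},\qquad M\le q^{\alpha+k}.$$

*Then there is a $(T,m,n)$-family with $T=mJM^{d-1}$ and $n=C_1q$.*

*Proof.* Consider the hat function

$$\Lambda(t)=\sigma(1-|2t-1|)=2\sigma(t)-4\sigma(t-\tfrac12)+2\sigma(t-1).$$

For integer multi-indices $i$ with $0\le i_1<mJ$ and $0\le i_2,\dots,i_d<M$, set

$$\varphi_i(x)=\frac{n^{-\alpha}}{8d}\,\sigma\Big(\Lambda(mJx_1-i_1)-\sum_{j=2}^d|2Mx_j-2i_j-1|\Big).$$

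These functions vanish outside pairwise disjoint open boxes in $K$ of volume $1/T$. In coordinates $z\in(-1,1)^d$ on its box, $\varphi_i$ equals $\frac{n^{-\alpha}}{8d}\sigma(1-|z|_1)$. The mean of $\sigma(1-|z|_1)$ over this cube is $1/(d+1)!$, which gives property 1.

Form the rows by fixing $i_2,\dots,i_d$ and dividing the values of $i_1$ into $J$ consecutive groups of size $m$. Let $I$ be a subset of a row. At each $x_1$, at most one of its hats is nonzero. Hence $g_I=\frac{n^{-\alpha}}{8d}\sigma(\Phi)$, where

$$\Phi(x)=\sum_{i\in I}\Lambda(mJx_1-i_1)-\sum_{j=2}^d|2Mx_j-2i_j-1|.$$

Expand $\Phi=\sum_ra_r\,\sigma(\pm(x_{j_r}-t_r))$, with $t_r\in[0,1]$. There are at most $3m+2d$ terms, and

$$\sum_r|a_r|\le8m^2J+4(d-1)M\le S:=8d\,q^{\alpha+k}.$$

In the first layer, repeat the $r$-th neuron $\lceil q|a_r|/S\rceil$ times. This takes at most $q+3m+2d\le(2d+4)q$ neurons. A single neuron in the second layer can then compute $(q/S)\sigma(\Phi)$ with weights in $[-1,1]$. These two layers use at most $(6d+12)q$ nonzero weights.

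If $k=1$, append an output layer with weight one. If $k\ge2$, append $k-1$ pairs of layers, where each pair makes $q$ copies of its nonnegative input and adds them. In both cases the depth is $\max\{3,2k\}$, there are at most $C_1q$ nonzero weights, and the output is

$$\frac{q^k}S\sigma(\Phi)=\frac{q^{-\alpha}}{8d}\sigma(\Phi).$$

Multiplying the last layer by $C_1^{-\alpha}$ shows that $g_I\in\Sigma_n$. ∎

With growing depth, a single weight can control many bumps. This is the bit-extraction idea of [2, 10], which we adapt in Appendix A.1.

**Lemma 2.8 (Deep families).** *If $0<\theta'<\theta$, then for infinitely many $n$ there is a $(T,T,n)$-family with $T\asymp n^{1+\theta'}$.*

**Details: recovery.** We begin with a standard entropy estimate, of the kind used in [7]. Its proof is in Appendix A.2.

**Lemma 2.9.** *For each $n$, the set $U$ can be partitioned into at most $\exp(Cn\bar\ell(n)\log(2n))$ classes of diameter at most $6n^{-\alpha}$ in the supremum norm.*

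The next lemma is the usual union bound of noiseless learning, applied at all scales at once.

**Lemma 2.10.** *Let $V$ be a class of measurable functions on a probability space $(\mathcal X,\mu)$, let $\mathcal X_0\subset\mathcal X$ be measurable, and let $N\ge2$. Suppose that, for each $n\le N^2$, $V$ can be partitioned into at most $e^{H_n}$ classes of diameter at most $6n^{-\alpha}$ in the supremum norm on $\mathcal X_0$. Then there is a set $X_1$ of at most $N$ points such that all $f,g\in V$ with $|f-g|\le N^{-2\alpha}$ on $X_1$ satisfy*

$$\mu\{x\in\mathcal X_0:|f(x)-g(x)|>25n^{-\alpha}\}\le\frac{2H_n+3\log N}N\qquad(n\le N^2).$$

*Proof.* Pick a representative of every class. For each $n$ and each pair of representatives $f',g'$ at that scale, consider the set

$$Z=\{x\in\mathcal X_0:|f'(x)-g'(x)|>13n^{-\alpha}\}.$$

If $\mu(Z)>(2H_n+3\log N)/N$, then $N$ independent samples from $\mu$ all miss $Z$ with probability at most $e^{-2H_n}N^{-3}$. Summing over pairs and over $n$ gives at most $1/N$. Thus some realization $X_1$ meets all these sets.

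Now let $f',g'$ represent $f,g$. Since $N^{-2\alpha}\le n^{-\alpha}$, the associated set $Z$ misses $X_1$, so its measure is at most the stated bound. It also contains every point of $\mathcal X_0$ where $|f-g|>25n^{-\alpha}$. ∎

Rates above $1/p$ require further structure. It is well known that ReLU networks are differences of convex functions [11]. We need each convex part to obey a Lipschitz bound of the order known from [7] for the network itself. Lipschitz constants below refer to the norm $|\cdot|_\infty$.

**Lemma 2.11 (Convex splitting).** *Let $\ell^*<\infty$ and $k=\lfloor\ell^*/2\rfloor$. Every $\psi\in\Sigma_n$ is a difference of two convex, $dn^k$-Lipschitz functions on $\mathbb R^d$.*

*Proof.* We claim that each neuron has the form $u-v$, with $u,v$ convex and with Lipschitz constants at most the number of paths of nonzero weights from the inputs to that neuron. This holds for the inputs themselves. It propagates through the identities $\sigma(u-v)=\max\{u,v\}-v$ and

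$$b+\sum_ia_i(u_i-v_i)=\Big(b+\sum_i(a_i^+u_i+a_i^-v_i)\Big)-\sum_i(a_i^+v_i+a_i^-u_i),$$

because $|a_i|\le1$.

In a network of depth $L$, a path to the output is determined by its starting coordinate and its edges in layers $L-1,L-3,\dots$. There are $\lfloor L/2\rfloor\le k$ such layers, and hence at most $dn^k$ paths. ∎

We will use the following fact twice. Let $S\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $z_0,\dots,z_d$ span a simplex of maximal volume in $S$. Then

$$S\subset z_0+\sum_{i=1}^d[-1,1]\,(z_i-z_0).\tag{2.4}$$

Indeed, replacing $z_i$ by a point $z_0+\sum_jt_j(z_j-z_0)$ of $S$ multiplies the volume of the simplex by $|t_i|$.

**Lemma 2.12 (Level sets of convex differences).** *Let $u,v:\mathbb R^d\to\mathbb R$ be convex and $B$-Lipschitz, and let $0<\delta\le B$ and $\varepsilon>0$. Suppose that every compact convex subset of $\{x\in K:u(x)\ge v(x)\}$ has volume at most $\varepsilon$. Then the set $E=\{x\in K:u(x)-v(x)\ge\delta\}$ satisfies*

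$$|E|\le C_d\,(B/\delta)^d\varepsilon^2.$$

*Moreover, $E$ is empty if $(2B/\delta)^d\varepsilon<1$.*

*Proof.* For $\xi\in\mathbb R^d$ and $r>0$, define

$$v_\xi=v-\langle\xi,\cdot\rangle-\min_K\big(v-\langle\xi,\cdot\rangle\big),\qquad S(\xi,r)=\{y\in K:v_\xi(y)\le r\}.$$

We show that every $x\in E$ lies in a small section $S(\eta,2\delta)$ for a large set of slopes $\eta$. Fix $x\in E$.

*Step 1: one small section contains $x$.* Choose affine functions $a\le u$ and $b\le v$, with equality at $x$, and put $a_t=(1-t)b+ta$. The continuous function $t\mapsto\max_K(a_t-v)$ is zero at $t=0$ and at least $\delta$ at $t=1$. Choose $t\in(0,1]$ where it equals $\delta$, and let $\xi$ be the slope of $a_t$. Then $|\xi|_1\le B$ and $v_\xi=v-a_t+\delta$. Consequently,

$$S:=S(\xi,\delta)=\{y\in K:v(y)\le a_t(y)\}$$

contains $x$. On $S$ we have $v\le(1-t)v+tu$, and thus $v\le u$. It follows that $|S|\le\varepsilon$.

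The function $v_\xi$ is $2B$-Lipschitz and vanishes at some $y_0\in K$. Therefore $S$ contains an axis-parallel cube of side $\delta/(2B)$. This gives $\varepsilon\ge(\delta/(2B))^d$ and proves the last assertion of the lemma.

*Step 2: many linear functions vary little on $S$.* Let

$$P=\{\zeta\in\mathbb R^d:|\langle\zeta,y-y'\rangle|\le\delta/2\ \text{ for all }y,y'\in S\}.$$

The cube from Step 1 shows that $|\zeta|_1\le B$ on $P$. By (2.4), $P$ contains every $\zeta$ with $|\langle\zeta,z_i-z_0\rangle|\le\delta/(4d)$ for all $i$. Since $|\det(z_1-z_0,\dots,z_d-z_0)|\le d!\,\varepsilon$, we obtain

$$|P|\ge\frac1{d!\,\varepsilon}\Big(\frac\delta{2d}\Big)^d.\tag{2.5}$$

*Step 3: tilting the section.* Let $\zeta\in P$ and $y\in K$, and put $r=\max\{1,v_\xi(y)/\delta\}$. By convexity, $y_0+(y-y_0)/r\in S$. Hence

$$|\langle\zeta,y-y_0\rangle|\le\tfrac12\max\{\delta,v_\xi(y)\}.\tag{2.6}$$

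Put $w=v_\xi-\langle\zeta,\cdot-y_0\rangle$, so that $v_{\xi+\zeta}=w-\min_Kw$. By (2.6), we have $-\delta/2\le\min_Kw\le0$ and $w(x)\le3\delta/2$. Thus $x\in S(\xi+\zeta,2\delta)$.

If $y$ is any point of this section, then $w(y)\le2\delta$, and (2.6) forces $v_\xi(y)\le4\delta$. By convexity, $y\in y_0+4(S-y_0)$. Therefore $|S(\xi+\zeta,2\delta)|\le4^d\varepsilon$.

*Step 4: double counting.* Consider the Borel set

$$G=\{(y,\eta)\in K\times\mathbb R^d:\ |\eta|_1\le2B,\ \ y\in S(\eta,2\delta),\ \ |S(\eta,2\delta)|\le4^d\varepsilon\}.$$

Integrating first in $y$ gives $|G|\le(4B)^d4^d\varepsilon$. By Steps 2 and 3, the fibre of $G$ over each $x\in E$ contains the corresponding set $\xi+P$. Hence (2.5) gives

$$\frac{|E|}{d!\,\varepsilon}\Big(\frac\delta{2d}\Big)^d\le(16B)^d\varepsilon,$$

which is the claim. ∎

**Lemma 2.13.** *For $N\ge2$, there is a set $X_2\subset K$ of at most $N$ points that meets every compact convex subset of $K$ of volume greater than $C_d(\log N)/N$.*

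*Proof.* Simplices in $\mathbb R^d$ have finite VC dimension. The $\varepsilon$-net theorem [3, 8] therefore provides, for $0<\varepsilon\le1/2$, a set of $O_d(\varepsilon^{-1}\log(1/\varepsilon))$ points in $K$ that meets every simplex in $K$ of volume at least $\varepsilon$. By (2.4), a compact convex set $S$ of positive volume contains a simplex of volume at least $|S|/(2^dd!)$. ∎

**Proof of Theorem 2.1.** Note that $s\ge2$ holds exactly when $\ell^*\ge4$ or $\alpha\ge1$.

*Lower bounds on the error.* Fix $0\le t\le\min\{1,s/2\}$. For all large $q$, Lemma 2.7 applies with

$$m=\lfloor q^t\rfloor,\qquad J=\lfloor q^{s-2t}\rfloor,\qquad M=\lfloor q^s\rfloor,$$

and gives $T\asymp q^{\Delta-t}$. Given $N$, choose $q\asymp N^{1/(\Delta-t)}$ such that $T\ge2N$. Lemma 2.6 yields

$$e_N\gtrsim q^{-\alpha}\Big(\frac{q^t}N\Big)^{1/p}\asymp N^{-b(t)},\qquad b(t):=\frac1p+\frac{\alpha-t/p}{\Delta-t}=\frac2p+\frac{\alpha-\Delta/p}{\Delta-t}.\tag{2.7}$$

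If $s\ge2$, we may instead take $m=q\asymp N$ and $J=M=1$. This gives

$$e_N\gtrsim N^{-\alpha}.\tag{2.8}$$

For the three regimes of (a), use (2.8), then (2.7) with $t=1$, and (2.7) with $t=0$, respectively. For (b), use $t=s/2$. The strict inequality in (b) holds because $b$ is strictly decreasing when $\alpha p<\Delta$.

*The method.* By monotonicity, it suffices to consider $2N$ samples, with $N$ a large power of two. Sample on $X=X_1\cup X_2$, where $X_1$ comes from Lemmas 2.9 and 2.10 with $\mathcal X_0=K$, and $X_2$ from Lemma 2.13.

The data vectors of $U$ form a bounded set. We can therefore fix a finite list of elements of $U$ such that every $f\in U$ is within $N^{-2\alpha}$ of one of them on $X$. Let $A(f)$ be the first such element. The map $A$ is Borel measurable, so it is admissible as both a deterministic and a randomized method.

*Level sets.* Fix $f\in U$, put $g=A(f)$, and let $\lambda_n=|\{x\in K:|f(x)-g(x)|>25n^{-\alpha}\}|$. Then $\lambda_1=0$. For $p<\infty$, splitting $K$ along the levels $n=1,2,4,\dots,N^2$ gives

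$$\|f-g\|_{L^p}^p\lesssim N^{-2\alpha p}+(\log N)\max_{n\le N^2}n^{-\alpha p}\lambda_n.\tag{2.9}$$

By the choice of $X_1$,

$$\lambda_n\lesssim\min\Big\{1,\ \frac{n\,\bar\ell(n)\log N}N\Big\}\qquad(n\le N^2).\tag{2.10}$$

The method and these two estimates do not require bounded depth.

Now fix $n\le N^2$, and choose $\psi,\psi'\in\Sigma_n$ within $2n^{-\alpha}$ of $f,g$ on $K$. By Lemma 2.11, $\psi-\psi'=u-v$ with $u,v$ convex and $2dn^k$-Lipschitz. On $X$ we have $u-v\le5n^{-\alpha}$, so the set $\{u-6n^{-\alpha}\ge v\}$ misses $X_2$. Apply Lemma 2.12 to $u-6n^{-\alpha}$ and $v$, with

$$B=2dn^k,\qquad\delta=n^{-\alpha},\qquad\varepsilon=C_d(\log N)/N.$$

The resulting set $E$ contains $\{f-g>25n^{-\alpha}\}$. Repeating the argument with $f$ and $g$ exchanged, we obtain

$$\lambda_n\lesssim n^\Delta\Big(\frac{\log N}N\Big)^2,\qquad\text{and}\qquad\lambda_n=0\ \text{ if }\ n^\Delta\le\frac{cN}{\log N},\tag{2.11}$$

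for a constant $c>0$.

*Upper bounds on the error.* For $p=\infty$, the second part of (2.11) gives $\|f-g\|_{L^\infty}\lesssim((\log N)/N)^{\alpha/\Delta}$, as required. Let $p<\infty$, and write $\lessapprox$ for an inequality up to a constant times a power of $\log N$.

- If $\alpha p\le1$, then $\lambda_n\lessapprox\min\{1,n/N\}\le n^{\alpha p}N^{-\alpha p}$.
- If $1\le\alpha p\le\Delta$, put $\vartheta=(\alpha p-1)/(\Delta-1)\in[0,1]$. Then $\lambda_n\lessapprox(n/N)^{1-\vartheta}(n^\Delta/N^2)^\vartheta=n^{\alpha p}N^{-1-\vartheta}$.
- If $\alpha p\ge\Delta$, only $n^\Delta>cN/\log N$ contributes. For such $n$, we have $n^{-\alpha p}\lambda_n\lessapprox n^{\Delta-\alpha p}N^{-2}\lessapprox N^{-1-\alpha p/\Delta}$.

In each case $n^{-\alpha p}\lambda_n\lessapprox N^{-p\beta_0}$, and $\beta_0\le2\alpha$. Thus (2.9) gives $\|f-g\|_{L^p}\lessapprox N^{-\beta_0}$. This completes (a), and also (b) for $d\ge2$.

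Finally, for $\alpha p\le\Delta$ we also have $\lambda_n\lessapprox\min\{1,n^\Delta/N^2\}\le n^{\alpha p}N^{-2\alpha p/\Delta}$. The method therefore achieves the rate $2\alpha/\Delta$, which equals $\beta_1$ when $d=1$. ∎

**Proof of Theorem 2.2.** When $\ell^*=\infty$, Lemma 2.7 is available for every $k$. Taking $t=0$ in (2.7) and letting $k\to\infty$ bounds both rates by $1/p$. If $\theta=0$, then (2.8) bounds them by $\alpha$. If $0<\theta'<\theta$, Lemmas 2.6 and 2.8 give $e_N\gtrsim N^{-\alpha/(1+\theta')}$ for infinitely many $N$. Letting $\theta'\uparrow\theta$ bounds both rates by $\alpha/(1+\theta)$.

For the converse, we may assume $p<\infty$. Use the method constructed above. Fix $\theta''>\theta$ and put $\kappa=\min\{1,\alpha p/(1+\theta'')\}$. Since $\bar\ell(n)\lesssim n^{\theta''}$, estimate (2.10) gives

$$\lambda_n\lessapprox\big(n^{1+\theta''}/N\big)^\kappa\le n^{\alpha p}N^{-\kappa}.$$

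By (2.9), both rates are at least $\kappa/p$. Now let $\theta''\downarrow\theta$. ∎

## 3 Extension to operator learning

As $d\to\infty$, formula (1.2) tends to $\min\{\alpha,1/p\}$. We show that this is the exact rate for operators of bounded depth, and that growing depth has the same effect as in Theorem 2.2.

### 3.1 Operator approximation spaces

Let $\mathcal X$ be a separable Banach space with a Borel probability measure $\mu$. As in [6], we consider real-valued operators and measure errors in $L^p(\mu)$. The definitions of Section 2.3 apply with sample points in $\mathcal X$.

**DeepONets.** Fix functionals $\phi_1,\phi_2,\ldots\in\mathcal X^*$. The set $\Sigma_{n,\rm DON}$ consists of the maps $u\mapsto\psi(\phi_1(u),\dots,\phi_{d_0}(u))$, where $d_0\le n$ and $\psi$ belongs to $\Sigma_n$ with input dimension $d_0$.

**Averaging neural operators.** Let $\mathcal X$ embed continuously in $L^\infty(D)$, for a bounded Lipschitz domain $D$. An averaging neural operator first lifts $u$ to the vector-valued function $x\mapsto R(u(x),x)$. It then applies $L$ hidden layers

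$$v\mapsto\sigma\Big(W_jv(\cdot)+b_j+\frac1{|D|}\int_Dv\Big),$$

followed by a pointwise projection $Q$. Both $R$ and $Q$ are ReLU networks of depth two. The set $\Sigma_{n,\rm NO}$ consists of such operators with $L\le\ell(n)$ and at most $n$ nonzero weights, all in $[-1,1]$, whose outputs are constant functions. We identify these outputs with real numbers.

For either architecture, define $\mathbf U\subset C(\mathcal X)$ as in (2.1), using these sets and the supremum norm on $\mathcal X$. These are the unit balls studied in [6].

### 3.2 Input functions

**Assumption 3.1.**

1. For every $d$, there are $c>0$ and an encoder $\mathcal E:\mathcal X\to\mathbb R^d$ with $\mathcal E_\#\mu\ge c\,\mathrm{Unif}([0,1]^d)$. For DeepONets, $\mathcal E$ is an affine function of finitely many $\phi_j$. For neural operators, $\mathcal E(u)=|D|^{-1}\int_DR_0(u(x),x)\,dx$, with a ReLU network $R_0$ of depth two.
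2. For some $\tau>0$, we have $\int\|u\|_{\mathcal X}^\tau\,d\mu(u)<\infty$. For DeepONets, also $\sup_j\|\phi_j\|_{\mathcal X^*}<\infty$.

Part 1 is established in [6, Sections 3.4 and 3.5] under the hypotheses of the $L^p$-theorems there. Part 2 is additional, and we use it only for the recovery bound. The moment condition holds for Gaussian measures and for measures of bounded support.

### 3.3 From finite to infinite dimensions

The following lemma supplies what is needed to repeat the arguments of Section 2. Part (a) is a variant of the embeddings in [6], with a constant independent of the depth. The proof is in Appendix B.

**Lemma 3.2.** *Under Assumption 3.1, the following hold for both architectures.*

*(a) For each encoder $\mathcal E$, there is $\gamma>0$ such that $\gamma\,g\circ\mathcal E\in\mathbf U$ whenever $n\in\mathbb N$, $g\in\Sigma_n$ and $\|g\|_{L^\infty(\mathbb R^d)}\le n^{-\alpha}$.*

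*(b) For $n\in\mathbb N$ and $\varrho\ge1$, the set $\mathbf U$ can be partitioned into at most $\exp(Cn\bar\ell(n)\log(2n\varrho))$ classes of diameter at most $6n^{-\alpha}$ in the supremum norm on $\{\|u\|_{\mathcal X}\le\varrho\}$.*

### 3.4 Theory-to-practice gap

**Theorem 3.3.** *Let $\alpha>0$, $p\in[1,\infty]$ and $4\le\ell^*\le\infty$, and let Assumption 3.1 hold. For DeepONets and for averaging neural operators,*

$$\beta_*^{\rm det}(\mathbf U,L^p(\mu))=\beta_*(\mathbf U,L^p(\mu))=\min\Big\{\frac1p,\ \frac\alpha{1+\theta}\Big\}.$$

*In particular, the rate is $\min\{1/p,\alpha\}$ if the depth is bounded or grows polylogarithmically.*

*Proof.* By Lemma 3.2(a), Lemma 2.6 applies to $\mathbf U$ for every family constructed in Section 2, in every dimension $d$. Taking $k=2$ and $t=0$ in (2.7) bounds both rates by $1/p+\alpha/(d(\alpha+2))$, and hence by $1/p$. As in the proof of Theorem 2.2, estimate (2.8) and Lemma 2.8 bound them by $\alpha/(1+\theta)$.

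Conversely, let $p<\infty$. By Markov's inequality, there is $\varrho\asymp N^{1/\tau}$, $\varrho\ge1$, such that $\mathcal X_0=\{\|u\|_{\mathcal X}\le\varrho\}$ has measure at least $1-1/N$. Apply Lemma 2.10 with the partitions from Lemma 3.2(b), and use the method of Section 2.5 with $X=X_1$.

Define $\lambda_n$ with $\mu$ in place of Lebesgue measure. The complement of $\mathcal X_0$ contributes at most $1/N$ to each $\lambda_n$, so (2.9) and (2.10) remain valid. The last paragraph of the proof of Theorem 2.2 uses only these two estimates, and it gives the claim. ∎

## 4 Discussion and conclusion

For bounded depth, the single hidden bump of [6] determines the optimal rate only when $\alpha p\ge\Delta$. For smaller $p$, harder targets consist of many bumps that share neurons. When $4\le\ell^*<\infty$, counting networks and bounding the slopes of their convex parts suffice to show that no targets give a worse rate. Randomization does not improve the rate in any case that we resolve.

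Several questions remain.

- We have not found the exact rate for $\ell^*=3$, $\alpha<1$, $d\ge2$ and $\alpha p<\Delta$. There, a row of $n$ bumps of the required length no longer fits in the cube.
- We use the non-adaptive sampling model of the formal definitions in [6, 7]. A method that is both randomized and adaptive could locate a row and then concentrate its samples there, and Lemma 2.6 does not cover it.
- Our recovery method is an exhaustive search, and we make no claim about its running time.
- Theorem 3.3 does not determine the exponent for the Fourier neural operator classes of [5, 9].

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 2.8

Let $q,r\in\mathbb N$ and $T=qr$. Write $y=Tx_1$, and set

$$\varphi_i(x)=n^{-\alpha}\sigma\big(1-|4(y-i)-2|\big),\qquad0\le i<T.$$

These functions have property 1 of Definition 2.5. Fix $I\subset\{0,\dots,T-1\}$. We construct a network for $g_I$.

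The map $F(a)=3\min\{a,1-a\}$ sends both $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. By taking successive preimages, we find for each $0\le h<q$ a number $a_h\in[0,1]$ whose iterates satisfy, for $0\le j<r$,

$$F^j(a_h)\in[0,\tfrac13]\ \text{ if }hr+j\in I,\qquad F^j(a_h)\in[\tfrac23,1]\ \text{ otherwise}.$$

Let $Y_h=[hr+\frac18,(h+1)r-\frac18]$. Define three continuous piecewise affine functions of $y$, each with $O(q)$ breakpoints.

- On $Y_h$, put $t=y-hr$ and $a=a_h$. Extend both functions affinely across the gaps, and by constants on the two unbounded intervals.
- Put $w=0$ outside $\bigcup_hY_h$ and $w=1$ on each $[hr+\frac14,(h+1)r-\frac14]$. Interpolate affinely in between.

We claim that, on all of $\mathbb R^d$,

$$n^\alpha g_I=\sum_{j=0}^{r-1}\sigma\Big(w-|4(t-j)-2|-\sigma\big(3F^j(a)-1\big)\Big).\tag{A.1}$$

Outside the intervals $Y_h$, both sides vanish. On the part of $Y_h$ where $w<1$, all the absolute values are at least one, so both sides vanish again. Where $w=1$, the inner ReLU is zero if $hr+j\in I$, and at least one otherwise. This proves (A.1).

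One hidden layer with $O(q)$ neurons computes $(t,a,w)$ from $x_1$, using weights of size $O(T^2)$. Starting from $z=0$, the sum (A.1) is then obtained by $r$ applications of the map

$$(t,a,w,z)\mapsto\Big(t-1,\ F(a),\ w,\ z+\sigma\big(w-|4t-2|-\sigma(3a-1)\big)\Big),$$

which is a ReLU network of fixed size. The resulting network has depth $L=O(r)$ and $O(q+r)$ nonzero weights. These are bounded by $2^\kappa$ for an integer $\kappa=O(\log(2T))$.

Replace each layer $(A_j,b_j)$ by $(2^{-\kappa}A_j,2^{-j\kappa}b_j)$. All weights now lie in $[-1,1]$, and the output is multiplied by $2^{-\kappa L}$. Since the output is nonnegative, $\kappa L$ doubling steps $z\mapsto\sigma(z)+\sigma(z)$ restore it. Finally, multiply the last layer by $n^{-\alpha}$. For an absolute constant $C$, this network for $g_I$ has depth at most $Cr\log(2T)$ and at most $C(q+r\log(2T))$ nonzero weights.

Take $q=\lfloor n/(2C)\rfloor$ and $r=\lfloor n^{\theta'}\rfloor$. Infinitely many $n$ satisfy $\bar\ell(n)\ge n^{(\theta+\theta')/2}$. For all large such $n$, we have $Cr\log(2T)\le\min\{\ell(n),n/2\}$, and hence $g_I\in\Sigma_n$ for every $I$. ∎

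### A.2 Proof of Lemma 2.9

For each $f\in U$, choose $\psi_f\in\Sigma_n$ within $2n^{-\alpha}$ of $f$. If $\psi_f$ is constant, its value lies in $[-3,3]$, and $O(n^\alpha)$ classes suffice for all such $f$.

Otherwise no weight matrix vanishes, so the depth satisfies $L\le\bar\ell(n)$. A hidden neuron with zero incoming weights and zero bias is identically zero. By deleting or inserting such neurons, we may assume that all hidden layers have width $n$.

Round every weight towards zero to a multiple of $\eta>0$. Suppose that the input coordinates are bounded by $\varrho\ge1$; on $K$ we may take $\varrho=1$. By induction, the outputs of layer $j$ are bounded by $(n+1)^j\varrho$ in both networks. Their maximal difference $\epsilon_j$ satisfies

$$\epsilon_j\le(n+1)\epsilon_{j-1}+n\eta(n+1)^{j-1}\varrho,\qquad\text{and hence}\qquad\epsilon_j\le j(n+1)^j\varrho\eta.\tag{A.2}$$

Choose $\eta=n^{-\alpha}/(L(n+1)^L\varrho)$. Then $f$ is within $3n^{-\alpha}$ of its rounded network, and we group together all $f$ with the same rounded network.

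Such a network is specified by $L$ and by at most $n$ entries. Each entry has $O(n^3)$ possible positions and at most $2/\eta+1$ possible values. The logarithm of the number of classes is therefore $O(n\bar\ell(n)\log(2n\varrho))$. ∎

## Appendix B. Proof of Lemma 3.2

**(a)** Let $g$ be computed by $((A_j,b_j))_{j=1}^L$. It suffices to find $\Gamma\ge1$ and $C_2\in\mathbb N$, depending only on $\mathcal E$, such that $\Gamma^{-1}g\circ\mathcal E$ belongs to the operator class of size $C_2n$. Multiplying the last layer by $C_2^{-\alpha}$ and arguing as for (2.2) then gives the claim with $\gamma=C_2^{-\alpha}/\Gamma$. A bounded network of depth one is constant, so we may assume $L\ge2$.

For DeepONets, write $\mathcal E(u)=B(\phi_j(u))_{j\le d_0}+b$ with a matrix $B$. Use the first layer $(A_1B/\Gamma,(A_1b+b_1)/\Gamma)$, followed by the layers $(A_j,b_j/\Gamma)$ for $j\ge2$. For large $\Gamma$, depending only on $B$ and $b$, all weights lie in $[-1,1]$. At most $(d_0+2)n$ of them are nonzero, and the depth is unchanged.

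For neural operators, choose $\Gamma$ so that $R_0/\Gamma$ has a depth-two representation with weights in $[-1,1]$. Use two blocks of channels $z_+,z_-\in\mathbb R^d$, and a further block $z_j$ for each hidden layer of $g$. The lifting sets $z_\pm=\pm R_0(u(x),x)/\Gamma$ and sets all other blocks to zero.

The first hidden layer has zero weights, and it produces $z_\pm=\sigma(\pm\mathcal E(u)/\Gamma)$. From then on, all channels are nonnegative constant functions. A layer therefore leaves a channel unchanged if the corresponding row and bias vanish.

For $1\le j<L$, let layer $j+1$ write $\sigma(A_jz_{j-1}+b_j/\Gamma)$ into the block $z_j$, where $z_0=z_+-z_-$. The averaging term does not contribute, since this block was zero before. The projection returns $A_L\sigma(z_{L-1})+b_L/\Gamma$, reading only the at most $n$ channels that $A_L$ uses. This operator computes $\Gamma^{-1}g\circ\mathcal E$ with $L\le\ell(n)$ hidden layers and $O(n)$ nonzero weights.

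**(b)** For DeepONets, Appendix A.2 applies directly. The input dimension is at most $n$, and the input coordinates are bounded by $C\varrho$.

For neural operators, a hidden layer with zero weights is the idempotent map $v\mapsto\sigma(|D|^{-1}\int_Dv)$. Merging consecutive such layers leaves at most $\min\{\ell(n),2n+1\}\le3\bar\ell(n)$ hidden layers. A channel that never receives a nonzero weight or bias vanishes throughout and can be deleted. We may thus assume that the number of channels, and the hidden widths of $R$ and $Q$, are at most $n$.

The inputs $(u(x),x)$ are essentially bounded by $C\varrho$, and averaging does not increase the supremum norm. Hence (A.2) holds in $L^\infty(D)$, with $C\varrho$ in place of $\varrho$, through all $L+4$ layers. Rounding and counting as in Appendix A.2 completes the proof. ∎
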